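\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}

\title{The sharp detection boundary for a Bathtub Failure Rate\\ via a monotone Gaussian channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing a constant or monotone failure rate against a bathtub-shaped one with an unknown change point, from $N$ lifetimes censored at a fixed time. For alternatives bounded away from zero and infinity, we show that the minimax detection boundary in Kullback--Leibler divergence is $\kappa^*\log N$, where $\kappa^*$ is a universal constant. Below it no test is asymptotically better than guessing. Above it a single Bayes factor test, valid at every sample size, has power tending to one uniformly. The constant is determined by the Shannon capacity of a Gaussian channel with monotone inputs. We have no closed form for it, but prove that $7/6\le\kappa^*\le(3\sqrt3-1)/2$. It thus exceeds the classical constant $1$ for a short dip of known shape. The same constant governs tests against umbrella alternatives in normal regression with known variance, where no boundedness is needed and where the multiscale scan statistic misses signals with divergence of order $(\log n)^2$.
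\end{abstract}

\section{Introduction}

In reliability theory a bathtub-shaped failure rate (BFR) describes a population whose weak items fail early, after which the survivors pass through a period of low risk and finally wear out. Whether the early phase exists matters in practice, because burn-in is useless without it. The statistical problem is to test a monotone failure rate (MFR) against a BFR whose change point and shape are both unknown.

Bray, Crawford and Proschan~(1967) derived the maximum likelihood estimator of a BFR. Tests aimed at bathtub alternatives were given by Bergman~(1979), Aarset~(1985) and Cai, Said and Ning~(2016), among others. For tests of monotonicity against general alternatives, see Gijbels and Heckman~(2004), Hall and Van Keilegom~(2005) and D\"umbgen and Walther~(2008). Ho~(2007), the starting point of this work, built a prior for BFRs from two monotone halves that are independent given the change point. He showed that the marginal likelihood factors into two sums over $\mathbf S$-paths, and proposed the resulting Bayes factor as a test of an MFR versus a BFR. His proposal leaves two questions. How pronounced must a bathtub be before any test can detect it? And which prior on the two halves detects it as early as possible?

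The present paper answers both questions asymptotically, for a fixed censoring time and for BFRs bounded away from zero and infinity. Measure a BFR by the Kullback--Leibler divergence of the whole sample from the nearest null hypothesis. Theorem~\ref{main} shows that BFRs at divergence at least $\kappa\log N$ are uniformly detectable if $\kappa>\kappa^*$, and are not if $\kappa<\kappa^*$. The constant $\kappa^*$ is given by a variational formula, and is the same for the constant, the non-decreasing and the monotone null hypothesis.

The closest earlier results treat the two unknowns separately. A short bump of known shape and unknown location becomes detectable at divergence $(1+o(1))\log N$; see Arias-Castro, Donoho and Huo~(2005), and see D\"umbgen and Spokoiny~(2001) and Rivera and Walther~(2013) for multiscale and point process versions. In Gaussian noise, a monotone signal of unknown shape, for which no location has to be found, becomes detectable at divergence of order $\sqrt{\log N}$ [Wei, Wainwright and Guntuboyina~(2019)]. Logarithmic terms also appear, without sharp constants, in risk bounds for unimodal regression [Chatterjee and Lafferty~(2019), Gao, Han and Zhang~(2020)]. One might therefore expect the unknown shape to be free to first order, so that $\kappa^*=1$. This is false: we prove $\kappa^*\ge7/6$. A bathtub can spread its divergence over order $\log N$ scales around its change point and take a fresh random shape at each of them. Every nat of information needed to learn these shapes is then lost as evidence against the null hypothesis.

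Several of our tools are standard. Lemma~\ref{equalizer} uses the optimality condition for a capacity-achieving input [Gallager~(1968)], which is also related to the growth-optimal tests of Gr\"unwald, de Heide and Koolen~(2024). We handle the composite null hypothesis by minimizing a likelihood ratio over it, in the spirit of Wasserman, Ramdas and Balakrishnan~(2020). The lower bound is a truncated second moment argument [Ingster and Suslina~(2003)], with truncation at every scale as in Berestycki~(2017); compare the detection of a path in a tree by Arias-Castro, Cand\`es, Helgason and Zeitouni~(2008).

Section~\ref{sec:boundary} defines the constant and states the theorem. Section~\ref{sec:test} constructs the optimal test, and Section~\ref{sec:lower} constructs the least favourable BFRs. Section~\ref{sec:reg} applies the method to normal regression.

\section{The detection boundary via a monotone channel}\label{sec:boundary}

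Suppose $N$ independent items with failure rate $\lambda$ and survivor function $\Fb$ are observed until a fixed time $\tau\in(0,\infty)$. Let $T_1<\dots<T_m$ be the observed failure times and $Y(t)$ the number at risk at time $t$. With $k(x)=x\log x-x+1$, the Kullback--Leibler divergence of the law $\PP_\lambda$ of the data from $\PP_{\lambda_0}$ is
\[
 \Delta_N(\lambda,\lambda_0)=N\int_0^\tau \Fb(t)\,\lambda_0(t)\,k\{\lambda(t)/\lambda_0(t)\}\,dt .
\]
The null hypothesis $\cH_0$ is any one of three classes of integrable failure rates on $(0,\tau]$: the constant, the non-decreasing, or the monotone ones. A BFR is a failure rate that is non-increasing on $(0,\theta]$ and non-decreasing on $[\theta,\tau]$ for some $\theta\in[0,\tau]$. For $M>1$ and $\kappa>0$ the alternative is
\[
 \cB_N(\kappa,M)=\Big\{\lambda\text{ a BFR}:\ M^{-1}\le\lambda\le M,\ \inf_{\lambda_0\in\cH_0}\Delta_N(\lambda,\lambda_0)\ge\kappa\log N\Big\}.
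\]

For a step function $h$ with values in $[1/N,N]$, the likelihood ratio of $h\lambda_0$ against $\lambda_0$ is
\[
 L(h,\lambda_0)=\prod_{i=1}^m h(T_i)\,\exp\Big\{\int_0^\tau(1-h)Y\lambda_0\,dt\Big\}.
\]
Given a prior $Q_N$ for $h$, our statistic is the smallest Bayes factor over the null hypothesis,
\[
 B_N=\inf_{\lambda_0\in\cH_0}\int L(h,\lambda_0)\,Q_N(dh).
\]
It is measurable because the integral is continuous in $\lambda_0\in L^1$. The integral has mean one under $\lambda_0$, so Markov's inequality gives
\begin{equation}\label{level}
 \sup_{\lambda_0\in\cH_0}\PP_{\lambda_0}(B_N\ge1/\alpha)\le\alpha\qquad\text{for all $N$ and all }\alpha\in(0,1).
\end{equation}

We next define the constant. For an integer $R\ge3$ let
\[
 \cK_R=\{\mu\in\RR^R:\ \mu_1\ge\dots\ge\mu_R\ge0,\ |\mu|\le\log R\},
\]
where $|\cdot|$ is the Euclidean norm. Consider the channel that sends $\mu$ to $y=\mu+\xi$, with $\xi$ standard normal, and write $\E_\mu$ for the corresponding expectation. For a compactly supported prior $\Pi$ put
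\[
 L_\Pi(y)=\int e^{\langle\mu,y\rangle-|\mu|^2/2}\,\Pi(d\mu),\qquad
 D(\Pi)=\E_0[L_\Pi\log L_\Pi],\qquad
 e(\Pi)=\tfrac12\int|\mu|^2\,\Pi(d\mu).
\]
The mutual information between input and output is $\cI(\Pi)=e(\Pi)-D(\Pi)$. On the weakly compact set of priors on $\cK_R$, the functional $D$ is convex and continuous. Define
\begin{equation}\label{kappaR}
 \kappa_R=\max\Big\{\frac{2e(\Pi)}{\log R}:\ \Pi\text{ a prior on }\cK_R,\ D(\Pi)\le\tfrac12\log R\Big\}.
\end{equation}

\begin{thm}\label{main}
The limit $\kappa^*=\lim_{R\to\infty}\kappa_R$ exists and satisfies
\[
 7/6\le\kappa^*\le(3\sqrt3-1)/2 .
\]
There are priors $Q_N$, depending only on $N$ and $\tau$, such that the following hold for each of the three null hypotheses and every $M>1$.
\begin{itemize}
\item[(i)] If $\kappa>\kappa^*$, there is $\gamma>0$ such that
\[
 \inf_{\lambda\in\cB_N(\kappa,M)}\PP_\lambda(B_N\ge N^\gamma)\to1 .
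\]
In particular, the level $\alpha$ test in~(\ref{level}) has power tending to one uniformly.
\item[(ii)] If $\kappa<\kappa^*$, then every sequence of tests satisfies
\[
 \liminf_{N\to\infty}\Big\{\PP_1(\text{reject})+\sup_{\lambda\in\cB_N(\kappa,M)}\PP_\lambda(\text{accept})\Big\}\ge1,
\]
where $\PP_1$ corresponds to the constant failure rate $1$.
\end{itemize}
\end{thm}

The proof is completed at the end of Section~\ref{sec:lower}. We begin with two lemmas on the channel.

\begin{lem}\label{bounds}
We have $\liminf\kappa_R\ge7/6$ and $\limsup\kappa_R\le(3\sqrt3-1)/2$.
\end{lem}

\begin{proof}
Divide the first coordinates into consecutive groups of sizes $49^j$, $0\le j<J$, with $J$ as large as possible. Then $J\log49=\log R+O(1)$. On group $j$ put $\mu_i=7^{-j}a_j$, where the $a_j$ are independent and equal to $b$ or $7b$ with equal probabilities, and $25b^2=\frac76\log49$. Set the other coordinates to zero. For large $R$ this defines a prior on $\cK_R$ with $e(\Pi)=\frac7{12}J\log49$.

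A binary channel with equiprobable inputs and Bhattacharyya coefficient $Z$ has mutual information at least $\log\{2/(1+Z)\}$ [Ar{\i}kan~(2009), Proposition~1]. Each group is such a channel, with $Z=\exp\{-(6b)^2/8\}<0.442$. Hence $\cI(\Pi)\ge0.327J$. Since $\frac1{12}\log49<0.325$, we obtain $D(\Pi)\le\frac12J\log49-0.002J\le\frac12\log R$ for large $R$. This proves the first claim.

For the second claim, let $P$ be the projection onto the cone $\{\mu_1\ge\dots\ge\mu_R\ge0\}$. The variable $|P\xi|^2$ is a mixture of chi-squared variables whose weights are the conic intrinsic volumes [McCoy and Tropp~(2014)]. For this cone they have generating function $\prod_{i=1}^R\{1+(x-1)/(2i)\}$ [Kabluchko, Vysotsky and Zaporozhets~(2017)]. Differentiating at $x=1$ and evaluating at $x=\sqrt3$ give
\[
 \E|P\xi|^2\ge\tfrac12\log R,\qquad \log\E e^{|P\xi|^2/3}\le\tfrac12(\sqrt3-1)(1+\log R).
\]
Now $|Py|^2$ is the maximum of $2\langle\nu,y\rangle-|\nu|^2$ over the cone. The choice $\nu=\mu+P\xi$ shows that $\E_\mu|Py|^2\ge|\mu|^2+\E|P\xi|^2$. The variational inequality for relative entropy, applied to $|Py|^2/3$, therefore gives
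\[
 D(\Pi)\ge\tfrac13\{2e(\Pi)+\tfrac12\log R\}-\tfrac12(\sqrt3-1)(1+\log R).
\]
The claim follows on inserting $D(\Pi)\le\frac12\log R$.
\end{proof}

\begin{lem}\label{equalizer}
Let $0<\eta<1/8$. For every $R\ge R_0(\eta)$ there are $\beta\in[1/4,1-\eta]$ and a prior $\Pi^*$ on $\cK_R$ such that
\[
 \E_\mu\log L_{\Pi^*}\ge\tfrac12\beta|\mu|^2-g\quad\text{for all }\mu\in\cK_R,
 \qquad\text{where } g=\tfrac12(\beta\kappa_R-1+2\eta)\log R\ge0 .
\]
\end{lem}

\begin{proof}
The convex program~(\ref{kappaR}) has the strictly feasible point $\delta_0$. Hence there is a multiplier $t\ge0$ such that, for all priors $\Pi$ on $\cK_R$,
\begin{equation}\label{lagrange}
 e(\Pi)-\tfrac12\kappa_R\log R\le t\{D(\Pi)-\tfrac12\log R\}.
\end{equation}
Taking $\Pi=\delta_0$ gives $t\le\kappa_R$, and $\kappa_R\le3$ for large $R$. Taking a point mass at a vector of norm $\log R$, for which $e=D=\frac12(\log R)^2$, gives $t\ge1-O(1/\log R)$. Thus $\beta=(1-2\eta)/t$ lies in the stated range. Since $D\ge0$, inequality~(\ref{lagrange}) implies $\beta e(\Pi)-D(\Pi)\le g$ for all $\Pi$. In particular $g\ge0$.

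Let $\Pi^*$ maximize $\beta e-D$. The right derivative of $D((1-s)\Pi^*+s\delta_\mu)$ at $s=0$ is $\E_\mu\log L_{\Pi^*}-D(\Pi^*)$. Differentiation under the expectation is allowed because $|\log L_\Pi(y)|$ grows at most linearly in $y$, uniformly in $\Pi$. Optimality now yields
\[
 \tfrac12\beta|\mu|^2-\E_\mu\log L_{\Pi^*}\le\beta e(\Pi^*)-D(\Pi^*)\le g.\qedhere
\]
\end{proof}

\begin{rem}
For large $R$ the multiplier $t$ is positive. So a maximizer $\Pi_R$ in~(\ref{kappaR}) meets the constraint with equality, and has the largest mutual information among priors of the same average power. Thus
\[
 \kappa_R=1+2\,\cI(\Pi_R)/\log R .
\]
The term $1$ pays for the unknown change point. The other term is the Shannon capacity at that power per unit of logarithmic scale, counted once for each side of the bathtub.
\end{rem}

The next two lemmas connect the channel with the lifetimes. For a constant $c$, let $\tilde L(h,c)$ denote $L(h,c)$ with $Y$ replaced by its mean $N\Fb$ under the true rate $\lambda$. By the \emph{Poisson model} we mean that the failure times form a Poisson process on $(0,\tau]$ with intensity $N\Fb\lambda$.

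\begin{lem}\label{poisson}
The following hold uniformly over $\lambda\le M$ and $0<c\le2M$.
\begin{itemize}
\item[(i)] There is $V_N=O_P(1)$ such that $|\log L(h,c)-\log\tilde L(h,c)|\le V_N\sqrt N\int_0^\tau|1-h|\,dt$ for all $h$.
\item[(ii)] The probability of any event under $\PP_\lambda$ is at most a constant times its probability in the Poisson model.
\end{itemize}
\end{lem}

\begin{proof}
Part~(i) follows from the Dvoretzky--Kiefer--Wolfowitz inequality, with $V_N=2MN^{-1/2}\sup|Y-N\Fb|$. For~(ii), the failure times have the same law in both models given their number $m$. The ratio of the binomial to the Poisson probability of $m$ is
\[
 \frac{\Pr\{\mathrm{Poisson}(N\Fb(\tau))=N-m\}}{\Pr\{\mathrm{Poisson}(N)=N\}} .
\]
By Stirling's formula this is at most a constant times $\Fb(\tau)^{-1/2}\le e^{M\tau/2}$.
\end{proof}

\begin{lem}\label{gauss}
Fix a compactly supported prior $\Pi$ on $\RR^r$. Let $X_1,\dots,X_r$ be independent Poisson variables with means $\nu_i-b_i\sqrt{w_i}$, where $w_i\to\infty$, $\nu_i/w_i\to1$ and the vector $b$ stays bounded. Put
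\[
 \Lambda=\int\prod_{i=1}^r(1-\mu_i/\sqrt{w_i})^{X_i}\,e^{\nu_i\mu_i/\sqrt{w_i}}\,\Pi(d\mu).
\]
Then $\E\log\Lambda=\E_b\log L_\Pi+o(1)$ and $\E(\log\Lambda)^2=O(1)$, uniformly over bounded $b$.
\end{lem}

\begin{proof}
Let $Z_i=(\nu_i-X_i)/\sqrt{w_i}$. The logarithm of the integrand is
\[
 \langle\mu,Z\rangle-\tfrac12\sum_i\mu_i^2\,(X_i/w_i)\{1+O(w_i^{-1/2})\},
\]
uniformly on the support of $\Pi$. Hence $|\log\Lambda-\log L_\Pi(Z)|\le o(1)(1+|Z|)$. The vector $Z-b$ is asymptotically standard normal with bounded second moment, and $\log L_\Pi$ is Lipschitz. Both claims follow.
\end{proof}

\section{An optimal test of an MFR versus a BFR}\label{sec:test}

Fix a BFR $\lambda$ with $M^{-1}\le\lambda\le M$ and change point $\theta$. A level $c\in[1/M,2M]$ determines three intervals, which from left to right are
\[
 I_-=\{t<\theta:\lambda(t)>c\},\qquad I_0=\{t:\lambda(t)<c\},\qquad I_+=\{t>\theta:\lambda(t)>c\}.
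\]
Call $Nc\int_J\Fb\,k(\lambda/c)\,dt$ the \emph{energy} of a set $J$, and let $A_-(c)$, $A_0(c)$ and $A_+(c)$ be the energies of these intervals. We construct one prior that finds the trough $I_0$ and another that finds the ends $I_\pm$.

Two elementary facts will be used. The first is the comparison
\begin{equation}\label{compare}
 L(h,\lambda_0)\ge L(h,c)\qquad\text{whenever }(1-h)(\lambda_0-c)\ge0 .
\end{equation}
The second is that, in the Poisson model,
\begin{equation}\label{moments}
 \E\log\tilde L(h,c)=N\int\Fb\,\{\lambda\log h+c(1-h)\}\,dt,\qquad
 \mathrm{Var}\,\log\tilde L(h,c)=N\int\Fb\,\lambda\log^2h\,dt .
\end{equation}
Wherever $h$ lies between $1$ and $\lambda/c$, the expression in braces is at least $c\,k(h)$. All estimates in this section are uniform in $\lambda$ and $c$. If a recipe below gives $h$ a value outside $[1/N,N]$, that value is replaced by $1$.

\subsection{A prior for the trough}

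Take $\eta$, $R$ and $\Pi^*$ as in Lemma~\ref{equalizer}. The prior $Q_N^{\eta,R}$ first draws, uniformly and independently,
\begin{itemize}
\item a centre $x\in N^{-1}\mathbb Z\cap[0,\tau]$,
\item an offset $s\in\{1,\dots,\lfloor\log_2(1+R)\rfloor\}$,
\item an intensity $\omega\in[1,N^2]$ that is an integer power of $1+1/\log N$.
\end{itemize}
Put $u_j=2^s(1+R)^j/N$. The \emph{blocks} are the intervals $x\pm(u_j,u_{j+1}]$ with $j\ge0$ and $u_j<\tau$. Outside the blocks $h=1$. On each block, independently, one of three rules is used, each with probability $1/3$.
\begin{itemize}
\item[(a)] Put $h=1$.
\item[(b)] Divide the block into $R$ cells of length $u_j$, numbered away from $x$. Draw $\mu$ from $\Pi^*$ and put $h=1-\mu_i/\sqrt{\omega u_j}$ on cell $i$.
\item[(c)] Divide the block into $\lceil\eta^{-1}\log(1+R)\rceil$ cells, so that the distances of their endpoints from $x$ form a geometric progression. On each cell $J$, independently, put $h=1-l/\sqrt{N|J|}$ with probability $1/\{(l+1)(l+2)\}$, $l=0,1,\dots$.
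\end{itemize}
As in Ho~(2007), the two sides of the centre are conditionally independent. The difference is that the shape is drawn afresh at every scale, with an amplitude matched to the noise at that scale.

\begin{prop}\label{trough}
Let $\kappa_1>\liminf\kappa_R$. For all sufficiently small $\eta$ there are $R\ge R_0(\eta)$ and $\gamma>0$ with the following property. If $A_0(c)=\kappa_1\log N$, then with $\PP_\lambda$-probability tending to one,
\[
 \int L(h,\lambda_0)\,Q_N^{\eta,R}(dh)\ge N^\gamma
 \quad\text{simultaneously for all $\lambda_0$ with $\lambda_0\ge c$ on $I_0$.}
\]
\end{prop}

\begin{proof}
In this proof $C$ depends only on $M$, $\tau$ and $\kappa_1$, whereas $O(\cdot)$ and $o(\cdot)$ may also depend on $\eta$ and $R$. We bound the mixture from below by keeping only part of it.

\emph{Step 1: centre, offset and intensity.} Take $x=\lfloor N\theta\rfloor/N$, and take $\omega$ within a factor $1+1/\log N$ of $Nc\Fb(x)$. Let $h_*=\min(\lambda/c,1)$ on $(0,\tau]$ and $h_*=1$ elsewhere. On either side of $x$, the function $\psi(u)=k\{h_*(x\pm u)\}$ is non-increasing for $u\ge1/N$, and $N\int\psi\le C\log N$. For a cell $J$ put
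\[
 h_J=\sup_Jh_*,\qquad e_J=Nc\,k(h_J)\int_{J\cap(0,\tau]}\Fb\,dt .
\]
We compare $\sum e_J$ over the cells of a block with the energy of the part of that block in $I_0$.

For the equal cells of rule~(b), telescoping bounds the loss by $CNu_j\psi(u_j)$, which is at most $CN\int_{u_j/2}^{u_j}\psi$. The intervals $(u_j/2,u_j]$ are disjoint as $j$ and $s$ vary. We can therefore choose $s$ so that these bounds, summed over all blocks on both sides, total at most $C\log N/\log R$.

For the geometric cells of rule~(c), replace $\psi$ on $(0,1/N)$ by $\psi(1/N)$ and write it as a mixture of indicators of intervals $(0,r)$. Such an indicator loses length at most $\eta r$. The total loss is therefore at most $C\eta\log N$.

The gap around $x$ has energy $O(1)$. So, whichever of the two divisions is used on each block,
\begin{equation}\label{retained}
 \sum_Je_J\ge(\kappa_1-C\eta-C/\log R)\log N .
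\end{equation}
The chosen triple $(x,s,\omega)$ has log prior probability $-\log N-O(\log\log N)$.

\emph{Step 2: the rules.} Use rule~(a) on blocks disjoint from $I_0$. Use rule~(b) on blocks that lie in $I_0$, have energy at most $(\log R)^2/4$, and satisfy $\log N/N\le u_j\le1/\log N$. On these blocks keep the whole mixture over $\Pi^*$. Use rule~(c) on the remaining blocks, and keep only the value $l=\lfloor\sqrt{N|J|}(1-h_J)\rfloor$ on each cell $J$.

There are at most $(2+o(1))\log N/\log R$ blocks, so prescribing their rules costs at most $C\log N/\log R$ in log prior probability. Every retained $h$ is at most $1$ and equals $1$ outside $I_0$, so~(\ref{compare}) lets us replace $\lambda_0$ by $c$. Every retained $h$ also satisfies $N\int(1-h)^2=O(\log N)$. By Lemma~\ref{poisson}(i), replacing $L$ by $\tilde L$ changes the logarithm of the retained mixture by $O_P(\sqrt{\log N})$. By Lemma~\ref{poisson}(ii) we may work in the Poisson model, where this logarithm is a sum of independent contributions from the blocks.

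\emph{Step 3: blocks with rule~(b).} Let $J_1,\dots,J_R$ be the cells. Put $w=\omega u_j$ and $\nu_i=Nc\int_{J_i}\Fb$. Then $w\to\infty$ and $\nu_i/w\to1$, uniformly over these blocks. The count in $J_i$ has mean $\nu_i-b_i\sqrt w$, where
\[
 b_i=\frac{Nc}{\sqrt w}\int_{J_i}\Fb\,(1-h_*)\,dt\ge(1+o(1))\mu_i,\qquad \mu_i=\sqrt w\,(1-h_{J_i}).
\]
The Cauchy--Schwarz inequality and the bound $k(h)\ge(1-h)^2/2$ on $[0,1]$ give $|b|^2\le(\frac12+o(1))(\log R)^2$. Hence $\mu\in\cK_R$ for large $N$. Also $h_{J_i}\to1$, so $\frac12|\mu|^2=\sum_ie_{J_i}+o(1)$. The function $\log L_{\Pi^*}$ is Lipschitz and is non-decreasing in each coordinate. Lemmas~\ref{gauss} and~\ref{equalizer} show that the contribution of the block has variance $O(1)$ and mean at least
\[
 \beta\sum_ie_{J_i}-g-o(1).
\]

\emph{Step 4: blocks with rule~(c).} On a cell $J$ the retained value lies in $[h_J,1]$, within $(N|J|)^{-1/2}$ of $h_J$. Moreover $h_J\ge1/(2M^2)$ and $l\le C\sqrt{e_J}$. By~(\ref{moments}) the contribution of the cell, including its log prior probability, has variance at most $Ce_J$ and mean at least
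\[
 e_J-C\sqrt{e_J}-2\log(l+2)\ge(1-\eta)e_J-C/\eta\ge\beta e_J-C/\eta .
\]
At most $C\log N/(\log R)^2$ blocks carry energy above $(\log R)^2/4$ within $I_0$. The other blocks with rule~(c) contain an endpoint of $I_0$ or have $u_j$ outside the range in Step~2, so there are $O(\log\log N)$ of them. The terms $C/\eta$ thus total at most $C\eta^{-2}\log N/\log R+o(\log N)$.

\emph{Step 5: summation.} The terms $g$ total at most $(\beta\kappa_R-1+2\eta+o(1))\log N$. Here the $-1$ cancels the cost of the centre in Step~1. By~(\ref{retained}), the logarithm of the retained mixture has variance $O(\log N)$ and mean at least
\[
 \big\{\beta(\kappa_1-\kappa_R)-C\eta-C\eta^{-2}/\log R-o(1)\big\}\log N .
\]
Recall that $\beta\ge1/4$. For small $\eta$, and then for large $R$ with $\kappa_R$ close to its lower limit, the coefficient is positive. Chebyshev's inequality completes the proof.
\end{proof}

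\subsection{A prior for the two ends}

The ends have known locations, so any positive multiple of $\log N$ is detectable there. Let $J_j=(2^j/N,2^{j+1}/N]$ for $0\le j\le\log_2(N\tau)$, and let $0<\eps\le1/2$. The prior $Q_N^{\eps,-}$ draws an index $j^*$ uniformly. It puts $h=1+a_j2^{-j/2}$ on $J_j$ for $j\le j^*$, and $h=1$ elsewhere. The $a_j$ are independent, with
\[
 \Pr(a_j=\eps)=1-\eps^2,\qquad \Pr(a_j=l)=\frac{\eps^2}{l(l+1)},\quad l=1,2,\dots .
\]
The prior $Q_N^{\eps,+}$ is its reflection under $t\mapsto\tau-t$.

\begin{prop}\label{ends}
Let $\delta>0$. For all sufficiently small $\eps$ there is $\gamma>0$ with the following property. If $A_-(c)\ge\delta\log N$, then with $\PP_\lambda$-probability tending to one,
\[
 \int L(h,\lambda_0)\,Q_N^{\eps,-}(dh)\ge N^\gamma
 \quad\text{simultaneously for all $\lambda_0$ with $\lambda_0\le c$ on $I_-$.}
\]
The same holds with $+$ in place of $-$.
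\end{prop}

\begin{proof}
Here $C$ depends only on $M$ and $\tau$. Let $j^*$ be the last index with $J_{j^*}\subset I_-$; it exists for large $N$, since otherwise $A_-(c)\le C$. For $j\le j^*$ put
\[
 b_j=2^{j/2}\big(\inf_{J_j}\lambda/c-1\big),\qquad S=\sum_{j\le j^*}b_j^2 .
\]
By monotonicity $J_{j+1}\cap I_-$ has energy at most $Cb_j^2$, and $(0,2/N]$ has energy at most $C$. Hence $S\ge\delta\log N/C$ for large $N$.

Keep a single function $h$, with $a_j=\eps$ if $b_j\le\eps^{-1/2}$ and $a_j=\lfloor b_j\rfloor$ otherwise. Consider the contribution of $J_j$ to the mean in~(\ref{moments}), plus the log prior probability of $a_j$. In the first case it is at least $\eps b_j/C-C\eps^2$, because $(1+y)\log(1+x)-x\ge(xy-x^2)/2$ for $0\le x\le1$ and $y\ge0$. In the second case it is at least
\[
 b_j^2/C-2\log(1/\eps)-2\log(b_j+1).
\]
For small $\eps$ both bounds are at least $\eps^{3/2}b_j^2/C-C\eps^2$. The total, including the cost of $j^*$, is therefore at least
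\[
 \eps^{3/2}S/C-C\eps^2\log N-O(\log\log N).
\]
For small $\eps$ this exceeds a positive multiple of $S$.

Since $N\int(1-h)^2=O(S)$, the random fluctuation in~(\ref{moments}) and the error in Lemma~\ref{poisson}(i) are $O_P(\sqrt S)$. Finally $h\ge1$, with $h=1$ outside $I_-$, so~(\ref{compare}) and Lemma~\ref{poisson}(ii) give the result. The argument uses $\Fb$ only through its upper and lower bounds, and so applies equally at the right end.
\end{proof}

\subsection{The combined test}

Let $Q_N$ be a mixture, with fixed positive weights, of all the priors $Q_N^{\eta,R}$ and $Q_N^{\eps,\pm}$ for which $1/\eta\ge9$, $R\ge R_0(\eta)$ and $1/\eps\ge2$ are integers.

\begin{prop}\label{upper}
The conclusion of Theorem~\ref{main}(i) holds for every $\kappa>\liminf\kappa_R$.
\end{prop}

\begin{proof}
Choose $\kappa_1$ strictly between $\liminf\kappa_R$ and $\kappa$, and let $\lambda\in\cB_N(\kappa,M)$. The function $A_0$ is continuous, $A_0(1/M)=0$, and $A_0(2M)$ is of order $N$. So for large $N$ there is $c\in[1/M,2M]$ with $A_0(c)=\kappa_1\log N$.

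The rate equal to $c$ before $\theta$ and to $\max(\lambda,c)$ afterwards is non-decreasing, and the divergence of $\lambda$ from it is $A_-(c)+A_0(c)$. The analogous non-increasing rate gives $A_0(c)+A_+(c)$. The constant $c$ gives the sum of all three energies. With $\delta=(\kappa-\kappa_1)/2$ we conclude that:
\begin{itemize}
\item for the non-decreasing null hypothesis, $A_-(c)\ge\delta\log N$;
\item for the monotone null hypothesis, both $A_-(c)$ and $A_+(c)$ are at least $\delta\log N$;
\item for the constant null hypothesis, at least one of them is.
\end{itemize}
Work on the intersection of the events supplied by Propositions~\ref{trough} and~\ref{ends}, and let $\lambda_0\in\cH_0$. If $\lambda_0\ge c$ on $I_0$, the first proposition applies. Otherwise $\lambda_0<c$ at some point of $I_0$. Then $\lambda_0\le c$ on $I_-$ if $\lambda_0$ is non-decreasing, on $I_+$ if it is non-increasing, and on both if it is constant. In each case the second proposition applies. The fixed mixture weights are absorbed by decreasing $\gamma$.
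\end{proof}

\section{Least favourable bathtub failure rates}\label{sec:lower}

We now turn a maximizer in~(\ref{kappaR}) into a random BFR, by using independent draws from it at successive scales on each side of a random change point.

\begin{prop}\label{lower}
Let $\kappa<\limsup\kappa_R$ and $M>1$. There are priors on $\cB_N(\kappa,M)$ under which the total variation distance between the marginal law of the data and $\PP_1$ tends to zero.
\end{prop}

\begin{proof}
\emph{Step 1: construction.} Put
\[
 \ell=\log R,\qquad \delta=\frac1{\ell\sqrt R},\qquad \rho=(1+\ell/\delta)^2 .
\]
Then $\log\rho\ge\ell+4\log\ell$, and $\ell/\log\rho\to1$ as $R\to\infty$. Fix $R$ with $\ell>e^2$, and fix $\eps\in(0,1/2)$, such that
\begin{equation}\label{choice}
 (1-2\eps)\kappa_R\,\ell/\log\rho>\kappa .
\end{equation}
Let $\Pi$ attain the maximum in~(\ref{kappaR}). Constants may now depend on $R$. Put
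\[
 w_j=\rho^j,\qquad a_j=w_j/\ell^2,\qquad
 j_0=\lceil\eps\log N/\log\rho\rceil,\qquad j_1=\lfloor(1-\eps)\log N/\log\rho\rfloor .
\]

Define a random function $f$ on $[0,\infty)$ as follows. For each $j_0\le j<j_1$, divide $(a_j,a_{j+1}]$ into $R$ cells of length $w_j$ followed by one remaining cell. This is possible because $a_{j+1}\ge R\ell^2w_j$. Draw $\mu^j$ from $\Pi$, independently for different $j$. Put $f=(\mu^j_i+\delta)/\sqrt{w_j}$ on cell $i\le R$, and $f=\delta/\sqrt{w_j}$ on the remaining cell. Put $f=(\ell+\delta)/\sqrt{w_{j_0}}$ on $[0,a_{j_0}]$, and $f=0$ beyond $a_{j_1}$. Since
\[
 (\ell+\delta)/\sqrt{w_{j+1}}=\delta/\sqrt{w_j},
\]
the function $f$ is non-increasing. Extend it to the negative half-line by reflecting an independent copy. Then
\begin{equation}\label{envelope}
 0\le f(v)\le C\max(|v|,a_{j_0})^{-1/2},\qquad f(v)=0\ \text{ for }|v|>a_{j_1},\qquad a_{j_1}\le N^{1-\eps}.
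\end{equation}
Let $u(t)=N(1-e^{-t})$, draw $z$ uniformly from the middle third of $[0,u(\tau)]$, and set
\[
 \lambda(t)=1-f\{u(t)-z\}.
\]
This is a BFR, and it takes values in $[1/M,1]$ for large $N$.

\emph{Step 2: separation.} Suppose $\lambda_0$ is monotone and $\Delta_N(\lambda,\lambda_0)\le\kappa\log N$. On each side of the trough, $\lambda=1$ on an interval whose length is bounded below. Each of these intervals must contain a point at which $|\lambda_0-1|\le C\sqrt{\log N/N}$. By monotonicity the same bound holds throughout the trough, so the integral of $(\lambda_0-1)^2\,du$ over the trough tends to zero. Taylor's formula and~(\ref{envelope}) give
\[
 \Delta_N(\lambda,\lambda_0)\ge\tfrac12\int f^2-o(\log N).
\]
On the other hand, by the law of large numbers,
\[
 \tfrac12\int f^2\ge2(j_1-j_0)\{e(\Pi)+o_P(1)\}
 =\big\{(1-2\eps)\kappa_R\,\ell/\log\rho+o_P(1)\big\}\log N .
\]
By~(\ref{choice}), $\lambda\in\cB_N(\kappa,M)$ with prior probability tending to one. Conditioning on this event changes the marginal law by $o(1)$, so it suffices to study the unconditioned prior.

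\emph{Step 3: reduction.} Let $\bar L$ be the prior mean of $\tilde L(\lambda,1)$, where $\tilde L$ is formed under the true rate $1$. By~(\ref{envelope}), $\sqrt N\int|1-\lambda|\,dt=O(N^{-\eps/2})$. Lemma~\ref{poisson}(i) shows that the actual marginal likelihood ratio is $\bar Le^{o_P(1)}$ under $\PP_1$. By Lemma~\ref{poisson}(ii) and Scheff\'e's lemma, it is enough to prove that $\bar L\to1$ in probability in the Poisson model. On the $u$ scale this model has unit intensity, and $\tilde L(\lambda,1)$ is the likelihood ratio of the intensity $1-f(\cdot-z)$. From now on $\E$ refers to unit intensity.

Given $z$, the mean of this ratio over $f$ factors as
\[
 L_z=L_{z,\circ}\prod_{j_0\le j<j_1}L_{z,j}.
\]
Here $L_{z,j}$ involves the points with $a_j<|u-z|\le a_{j+1}$, and $L_{z,\circ}$ those with $|u-z|\le a_{j_0}$. Under the law $\PP^z$ with density $L_z$, these factors are independent.

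\emph{Step 4: evidence per scale.} Apply Lemma~\ref{gauss} to the $R+1$ cells on one side at scale $j$, with their lengths as the $w_i$ and the $\nu_i$. The corresponding prior $\Pi'$ is the law of $(\mu_1+\delta,\dots,\mu_R+\delta,b)$, where $b$ is a constant that does not depend on $j$ and satisfies $0\le b\le\delta\sqrt\rho/\ell\le2$. Adding a fixed vector does not change mutual information. Since $|\mu|\le\ell$ and $\delta\sqrt R=1/\ell$, it follows that
\[
 D(\Pi')=D(\Pi)+e(\Pi')-e(\Pi)\le\tfrac12\ell+4<\tfrac12\log\rho .
\]
Under $\PP^z$, the variable $\log L_{z,j}$ has mean $2D(\Pi')+o(1)$ and bounded variance, uniformly in $j$ and $z$. Choose $\zeta<1$ with $2D(\Pi')<\zeta\log\rho$, and define
\[
 G_z=\Big\{\prod_{j\le i<j_1}L_{z,i}\le(N/a_j)^\zeta\ \text{ for all }j_0\le j\le j_1\Big\}.
\]
We have $\log(N/a_j)\ge(j_1-j)\log\rho+\eps\log N$. Kolmogorov's maximal inequality therefore gives $\PP^z(G_z)\to1$ uniformly in $z$. Let $\bar L'$ be the average of $L_z1_{G_z}$ over $z$. Then $\E\bar L'\to1$ and $\E|\bar L-\bar L'|\to0$.

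\emph{Step 5: second moment.} Let $d=|z-z'|$. If $d>2a_{j_1}$, then $L_z$ and $L_{z'}$ are independent and $\E L_zL_{z'}=1$. Otherwise let $j\in[j_0,j_1]$ be the largest index with $2a_j\le d$, or let $j=j_0$ if there is none. In both cases $a_j\ge d/(2\rho)$.

On $G_z$, bound the product of the factors of $L_z$ with index at least $j$ by $(N/a_j)^\zeta$. The product of the likelihood ratios of two Poisson intensities $1-f_1$ and $1-f_2$ has mean $\exp\int f_1f_2$. Hence
\[
 \E[L_z1_{G_z}L_{z'}]\le(N/a_j)^\zeta\,\sup_{f,f'}\exp\Big\{\int_{|v|\le a_j}f(v)f'(v+z-z')\,dv\Big\},
\]
where $f$ and $f'$ range over the possible profiles. By~(\ref{envelope}), $f'\le Ca_j^{-1/2}$ on the range of integration, while the integral of $f$ there is at most $Ca_j^{1/2}$. The right side is thus at most $C(N/d)^\zeta$. Averaging over $z$ and $z'$ gives
\[
 \E(\bar L')^2\le1+\frac CN\int_0^{2a_{j_1}}(N/v)^\zeta\,dv\le1+CN^{-\eps(1-\zeta)} .
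\]
So $\bar L'\to1$ in mean square, and $\bar L\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\kappa>\liminf\kappa_R$, then by Proposition~\ref{upper} and~(\ref{level}) both error probabilities of the test $\{B_N\ge\log N\}$ tend to zero uniformly. If $\kappa<\limsup\kappa_R$, then Proposition~\ref{lower} gives the inequality in~(ii). No $\kappa$ can have both properties, so $\kappa_R$ converges. Statements~(i) and~(ii) follow, and Lemma~\ref{bounds} gives the bounds on $\kappa^*$.
\end{proof}

\begin{rem}
Some restriction on the alternatives is necessary when separation is measured by $\Delta_N$. Add to the unit rate a spike of area $N^{-2}$ at the origin. As its width tends to zero, the divergence from the non-decreasing rates tends to infinity, although the law of the data stays within $1/N$ of $\PP_1$ in total variation. We also note that Theorem~\ref{main} says nothing about $\kappa=\kappa^*$, and that we make no claim about the cost of computing $B_N$.
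\end{rem}

\section{Umbrella alternatives in regression}\label{sec:reg}

Suppose we observe $y=\vartheta+\xi\in\RR^n$, with $\xi$ standard normal. Let $\cH_0$ be the set of constant, of non-decreasing, or of monotone vectors. Let $\mathcal U_n(\kappa)$ consist of the vectors that are first non-increasing and then non-decreasing, and whose squared Euclidean distance from $\cH_0$ is at least $2\kappa\log n$. A change of sign turns these into umbrella, or unimodal, alternatives with an unknown peak.

\begin{thm}\label{regression}
If $\kappa>\kappa^*$, there are tests of $\cH_0$ against $\mathcal U_n(\kappa)$ whose maximal error probabilities of both kinds tend to zero. If $\kappa<\kappa^*$, the sum of these two error probabilities has lower limit at least one for every sequence of tests.
\end{thm}

\begin{proof}
We follow Sections~\ref{sec:test} and~\ref{sec:lower} with additive perturbations. Replace $h-1$ by a vector $f$, and replace $L(h,\lambda_0)$ by $\exp\{\langle f,y-\vartheta_0\rangle-|f|^2/2\}$. The energy of a set is $\frac12\sum(\vartheta_i-c)^2$ over that set. Distances are counted in coordinates, so that $u_j=2^s(1+R)^j$, $N|J|$ becomes the number of coordinates in $J$, and $\omega=1$. Empty cells are dropped and amplitudes are not truncated.

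The analogues of~(\ref{level}) and~(\ref{compare}) are immediate. At the level $c$ the log likelihood ratio has mean $\sum_i\{f_i(\vartheta_i-c)-f_i^2/2\}$ and variance $|f|^2$, which replaces~(\ref{moments}). Lemma~\ref{poisson} is not needed, and Lemma~\ref{gauss} is exact for normalized cell sums. A level $c$ with $A_0(c)=\kappa_1\log n$ always exists. The bounds on $\lambda$ had only two other uses: to compare $k$ with a quadratic, which is now unnecessary, and to discard bounded neighbourhoods of the centre and of the ends.

In Proposition~\ref{trough}, take the centre at a smallest coordinate of $\vartheta$. Let each of the at most $2R+3$ coordinates outside the blocks be a cell of its own, with the prior of rule~(c). By Step~4 each such cell contributes at least $\beta$ times its energy within $I_0$, less a constant. In Step~1 the indicator of $\{1,\dots,r\}$ loses at most $2\eta r$ coordinates, which only changes $C$. In Proposition~\ref{ends}, take $J_j=\{2^j,\dots,2^{j+1}-1\}$. The first cell is then a single coordinate with energy $b_0^2/2$, so nothing is discarded. The proof of Proposition~\ref{upper} now gives the first assertion.

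For the second, put $\vartheta_i=-f(i-z)$, with $f$ as in Proposition~\ref{lower} for $N=n$ and $z$ uniform on $[n/3,2n/3]$. All cell lengths tend to infinity, so counting coordinates changes the normalized cell means by $o(1)$. The product of the likelihood ratios of two Gaussian mean vectors $-f_1$ and $-f_2$ has mean $\exp\langle f_1,f_2\rangle$, just as in the Poisson case. Steps~2, 4 and~5 of that proof therefore apply with sums in place of integrals.
\end{proof}

A standard way to search for a local feature is the multiscale scan statistic
\[
 S_n(y)=\max_J\Big\{|J|^{-1/2}\Big|\sum_{i\in J}y_i\Big|-\sqrt{2\log(en/|J|)}\Big\},
\]
where $J$ ranges over intervals of indices. It satisfies $S_n(\xi)=O_P(1)$ [D\"umbgen and Spokoiny~(2001), Theorem~2.1]. The last result shows that it misses even the order of the boundary in Theorem~\ref{regression}, because it does not add evidence across scales.

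\begin{prop}
There are vectors $\vartheta\in\RR^n$, first non-increasing and then non-decreasing, whose squared distance from the monotone vectors is $(1+o(1))(\log n)^2/400$, and for which $S_n(\vartheta+\xi)-S_n(\xi)\to0$ in probability.
\end{prop}

\begin{proof}
Let $i_0=\lfloor n/2\rfloor$ and $K=(\log n)/400$. Put $\vartheta_i=-\{K/(1+|i-i_0|)\}^{1/2}$ for $|i-i_0|\le\sqrt n$, and $\vartheta_i=0$ otherwise. Then $|\vartheta|^2\sim K\log n$. As in Step~2 of Proposition~\ref{lower}, a nearest monotone vector is $O(\log n/\sqrt n)$ on the support of $\vartheta$. This gives the stated distance.

The signal changes the term of any interval by at most $4\sqrt K=0.2\sqrt{\log n}$. Intervals of length at most $n^{2/3}$ that meet the support lie in a fixed window of $n'=\lceil3n^{2/3}\rceil$ coordinates. Apply the bound $S_{n'}=O_P(1)$ to the noise in this window. With or without the signal, the terms of these intervals are at most
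\[
 O_P(1)+0.2\sqrt{\log n}-\frac{\log(n/n')}{\sqrt{2\log(en)}} .
\]
This tends to $-\infty$, because $1/(3\sqrt2)>0.2$. Since $S_n\ge-\sqrt2$, these intervals do not attain the maximum, with probability tending to one. The terms of all other intervals change by $O(\sqrt K\,n^{1/4-1/3})=o(1)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aarset, M. V. (1985). The null distribution for a test of constant versus ``bathtub'' failure rate. \emph{Scand. J. Statist.} \textbf{12}, 55--61.

Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} \textbf{36}, 1726--1757.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} \textbf{51}, 2402--2425.

Ar{\i}kan, E. (2009). Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inform. Theory} \textbf{55}, 3051--3073.

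Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} \textbf{22}, no.~27.

Bergman, B. (1979). On age replacement and the total time on test concept. \emph{Scand. J. Statist.} \textbf{6}, 161--168.

Bray, T. A., Crawford, G. B. and Proschan, F. (1967). Maximum likelihood estimation of a U-shaped failure rate function. Mathematical Note 534, Boeing Scientific Research Laboratories.

Cai, X., Said, K. K. and Ning, W. (2016). Change-point analysis with bathtub shape for the exponential distribution. \emph{J. Appl. Statist.} \textbf{43}, 2740--2750.

Chatterjee, S. and Lafferty, J. (2019). Adaptive risk bounds in unimodal regression. \emph{Bernoulli} \textbf{25}, 1--25.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} \textbf{29}, 124--152.

D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a density. \emph{Ann. Statist.} \textbf{36}, 1758--1785.

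Gallager, R. G. (1968). \emph{Information Theory and Reliable Communication}. Wiley, New York.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} \textbf{48}, 629--654.

Gijbels, I. and Heckman, N. (2004). Nonparametric testing for a monotone hazard function via normalized spacings. \emph{J. Nonparametr. Stat.} \textbf{16}, 463--477.

Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{86}, 1091--1128.

Hall, P. and Van Keilegom, I. (2005). Testing for monotone increasing hazard rate. \emph{Ann. Statist.} \textbf{33}, 1109--1137.

Ho, M.-W. (2007). A Bayes method for a bathtub failure rate via two $\mathbf S$-paths. arXiv:0707.2257.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geom. Funct. Anal.} \textbf{27}, 880--918.

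McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} \textbf{51}, 926--963.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. \emph{Scand. J. Statist.} \textbf{40}, 752--769.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} \textbf{117}, 16880--16890.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.} \textbf{47}, 994--1024.

\endgroup
\end{document}
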